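# The density of Lee–Yang zeros and the de Almeida–Thouless line of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the zeros of the partition function of the Gaussian Sherrington–Kirkpatrick model in a complex uniform field. We fix a positive temperature and a real field $h\ne0$, count the zeros within distance $r$ of $h$, and let the number $N$ of spins diverge before $r\to0$.

We prove that, with probability tending to one, this count is of order $Nr^2$ strictly below the de Almeida–Thouless line and is $o(Nr^2)$ strictly above it. Away from the line and from $h=0$, the two-dimensional density of zeros at the real axis is therefore an order parameter for replica symmetry breaking. We also prove that the count is at least $Ne^{-C/r^2}$ at every temperature, so that the mere accumulation of zeros on the real axis does not distinguish the phases.

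## 1 Introduction

### 1.1 Zeros and the spin-glass phase

In the theory of Lee and Yang [1], a phase transition is a point where zeros of the partition function reach the real axis. Chapter 5 of Obuchi's thesis [2], based on work with Matsuda, Müller, Nishimori and Scardicchio [3], proposes a different picture for spin glasses. Cavity numerics on the Bethe lattice show a two-dimensional cloud of zeros meeting the real field axis along a whole interval, which ends at the de Almeida–Thouless (AT) instability [4]. The thesis interprets this cloud as the signature of replica symmetry breaking.

We prove this picture for the Sherrington–Kirkpatrick (SK) model, at nonzero field and off the AT line. The usual Lee–Yang reasoning cannot do so, since it deduces zeros from a singularity of the limiting free energy, and none is expected inside the phase. It also turns out that zeros reach the real axis in the replica symmetric phase, so the criterion must concern their density. The possible need for such a refinement is noted in [3, Section 4.4].

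### 1.2 Earlier work

Dense field zeros in a frozen phase were computed for the random energy model in [5]. Rigorous results on the temperature zeros of random energy models are in [6]. Obuchi and Takahashi [7] argued from a replica calculation for spherical models that the density of zeros reflects chaos, and our lower bound makes a form of their idea rigorous.

For mean-field models in zero field, Bencs et al. [8] control the temperature zeros in the second moment regime, and they list the field zeros as an open problem. Temperature zeros up to and at the static transition are studied in [9], and those of the spherical SK model in [10]. None of these works determines the density of field zeros of the SK model.

### 1.3 Overview of the paper

Section 2 states the result. In section 3, we show that $N$ times a positive constant of zeros must be present if a small fraction of the spins can distinguish two nearby fields. Section 4 verifies this condition and gives the lower bounds. Section 5 treats the replica symmetric phase by a conditional second moment at complex field. The last section is a conclusion, and some calculations are collected in the appendices.

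## 2 Model and result

### 2.1 Model

Let $g_{ij}$ be independent standard Gaussian variables. For $\sigma\in\{\pm1\}^N$, put
$$
H(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j,\qquad 
\bar\sigma=\frac1N\sum_i\sigma_i,\qquad 
Z(z)=\sum_\sigma e^{H(\sigma)+Nz\bar\sigma}.
$$
For real $x$, we denote by $G_x$ both the Gibbs measure at field $x$ and its average. The overlap is $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. The corresponding averages over a set $I$ of sites are $\bar\sigma_I$ and $R_I$.

Fix $\beta>0$ and a real $h\neq0$. With $Dy$ the standard Gaussian measure, define $q$ and $\alpha$ by
$$
q=\int Dy\,\tanh^2(h+\beta\sqrt q\,y),\qquad \alpha=\beta^2\int Dy\,\operatorname{sech}^4(h+\beta\sqrt q\,y).
$$
The AT line is $\alpha=1$. Replica symmetry is broken for $\alpha>1$ [11] and holds for $\alpha\le1$ [12].

### 2.2 Result

Let $Nn(r)$ be the number of zeros of $Z$ in $|z-h|<r$, counted with multiplicity. We write *w.h.p.* for "with probability tending to one as $N\to\infty$", all other parameters being fixed.

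**Theorem.** *Let $\beta>0$ and $h\neq0$. There are $c,C,r_0>0$, depending on $\beta$ and $h$, such that the following statements hold.*

*(a) If $\alpha>1$, then for each $0<r<r_0$, w.h.p.*
$$cr^2\le n(r)\le 2r^2 .$$

*(b) If $\alpha<1$ and $\varepsilon>0$, then for each sufficiently small $r>0$, w.h.p.*
$$n(r)\le\varepsilon r^2 .$$

*(c) Whatever the value of $\alpha$, for each $0<r<r_0$, w.h.p.*
$$e^{-C/r^2}\le n(r)\le 2r^2 .$$

Every disc centered on the real axis contains a smaller disc centered at a nonzero real point. By (c), it therefore contains a number of zeros proportional to $N$, at every $\beta>0$.

### 2.3 Fundamental properties

By symmetry we take $h>0$. Constants $c,C$ depend only on $\beta,h$ unless otherwise stated, and integer parts are omitted. We freely use Gaussian concentration of the logarithm of a partition function, restricted or not.

The Parisi formula [13] gives $F(x)=\lim N^{-1}\log Z(x)$ as a minimum over probability measures on $[0,1]$; it is recalled in appendix A. Let $\mu_h$ be the unique minimizer at $h$ [14], and put
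$$q_2=\int t^2\,d\mu_h(t),\qquad q_{\max}=\max\operatorname{supp}\mu_h .$$
Then $\partial_\beta F(h)=\beta(1-q_2)/2$ [15]. If $\alpha>1$, the measure $\mu_h$ is not a point mass [11], so $\sqrt{q_2}<q_{\max}$.

The next lemma is proved in appendix A.

**Lemma 1.** *(i) The derivative $M(x)=F'(x)$ exists and is $1$-Lipschitz. Near $h$, it is positive and $c\le (x/M(x))'\le C$ almost everywhere.*

*(ii) For $q'<q_{\max}$ and $\iota>0$, w.h.p. $G_h^{\otimes2}(|R|\ge q')\ge e^{-\iota N}$.*

Part (i) and Chernoff's bound give, w.h.p.,
$$G_x(|\bar\sigma-M(x)|>t)\le e^{-t^2N/3}.\tag{1}$$
For a fixed set $I$, exchangeability of the sites and Hoeffding's inequality for sampling without replacement give
$$\mathbb E\,G_x(|\bar\sigma_I-\bar\sigma|>t),\quad \mathbb E\,G_h\otimes G_x(|R_I-R|>t)\ \le\ 2e^{-t^2|I|/2}.\tag{2}$$

Write $M=M(h)$, and introduce the subharmonic function
$$u(\zeta)=\frac1N\log\bigl|G_h(e^{N\zeta(\bar\sigma-M)})\bigr| .$$
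Jensen's formula reads
$$J(r):=\frac1{2\pi}\int_0^{2\pi}u(re^{i\phi})\,d\phi=\int_0^r n(t)\frac{dt}t .$$
By Lemma 1(i), $u(\zeta)\le(\operatorname{Re}\zeta)^2/2+o(1)$ in probability, uniformly on bounded sets. Hence $J(r)\le r^2/4+o(1)$. Moreover, for $r'<r$,
$$\frac{J(r)-J(r')}{\log(r/r')}\le n(r)\le\frac{J(2r)}{\log2}.$$
This proves the bound $n(r)\le2r^2$. If $J(r)\ge j$ for a number $0<j<r^2$, the choice $r'=\sqrt j$ gives $n(r)\ge j/(2\log(r/\sqrt j))$ w.h.p. It is therefore enough to prove the remaining bounds for $J$ in place of $n$.

## 3 Formulation: pinned spins and zeros

At complex field, a part of the sum defining $Z$ can be much larger than $Z$ itself. In this section we show that the random couplings limit this cancellation when the part is obtained by fixing a few spins.

### 3.1 The pinning inequality

Let $P$ be the harmonic function in $|\zeta|<2r$ with boundary values $u$. Then $u\le P$ and $P(0)=J(2r)\ge0$. Since $u\le3r^2$ in this disc w.h.p., Harnack's inequality for $3r^2-P$ gives
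$$|P|\le Cr^2,\qquad|\nabla P|\le Cr\qquad(|\zeta|\le3r/2).\tag{3}$$

We call a set $K$ of sites *admissible* if it lies in a deterministic set $A$ and is determined by the rows of $(g_{ij})$ with $i\notin A$. Deterministic sets are admissible.

**Lemma 2.** *There are $C_0,r_0>0$ such that, for $r<r_0$, $\epsilon>0$ and admissible $K$ of size $b=\epsilon N$, w.h.p.*
$$\bigl|G_h(\Psi e^{N\zeta(\bar\sigma-M)})\bigr|\le e^{C_0b+NP(\zeta)}$$
*for all $|\zeta|\le r$ and all functions $\Psi$ of $(\sigma_i)_{i\in K}$ with values in $[0,1]$.*

*Proof.* Put $\eta=M/12$. For $|\zeta|\le3r/2$, configurations with $|\bar\sigma-M|>\eta$ contribute at most $e^{N(4r-\eta^2/3)}\le e^{NP(\zeta)}$, by (1) and (3). We discard them.

*A norm.* Fix $|\zeta|\le r$. On linear combinations $f$ of the functions $w\mapsto e^{Nsw}$ with real $|s|\le\eta$, define
$$\|f\|=\sup_{w\in\mathbb C}e^{-2\eta N|w|}\,|f(\zeta+w)| .$$
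Cauchy's estimate on circles of radius $1/(2\eta N)$ gives $\|f'/N\|\le2e\eta\|f\|\le M\|f\|/2$. The operator $\mathsf Mf=Mf+f'/N$ thus satisfies $\|\mathsf M\|\le2$ and $\|\mathsf M^{-1}\|\le2/M$. On a sum over configurations, it inserts the factor $\bar\sigma$.

Label the sites so that $K=\{1,\dots,b\}$, and put $\gamma_k=N^{-1/2}\sum_jg_{kj}$ and $\beta'=\beta/\sqrt2$. Then
$$H(\sigma)=H^\circ(\sigma)+\beta'\bar\sigma\sum_{k\le b}\gamma_k\sigma_k ,$$
where the $\gamma_k$ are independent standard Gaussians, independent of $(K,H^\circ)$. For $\tau\in\{\pm1\}^k$ with $0\le k\le b$, set
$$f^\tau(w)=\sum_\sigma\exp\Bigl(H^\circ(\sigma)+\beta'\bar\sigma\sum_{k<l\le b}\gamma_l\sigma_l+Nh\bar\sigma+Nw(\bar\sigma-M)\Bigr),$$
the sum being over the retained configurations that begin with $\tau$. Let $U_k=\max_{\tau\in\{\pm1\}^k}\|f^\tau\|$.

*The unpinned sum.* We claim that
$$U_0\le2Z(h)e^{NP(\zeta)}.\tag{4}$$
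For $|w|\le r/2$, we have $|f^\emptyset(\zeta+w)|\le2Z(h)e^{NP(\zeta+w)}$, and $P(\zeta+w)\le P(\zeta)+2\eta|w|$ by (3). For $|w|>r/2$, we use $|f^\emptyset(\zeta+w)|\le Z(h)e^{N(3r^2+\eta|w|)}$ and $3r^2-\eta r/2\le P(\zeta)$. This proves (4).

*Pinning one spin.* For $\tau\in\{\pm1\}^{k-1}$,
$$f^\tau=\phi(\beta'\gamma_k),\qquad \phi(t)=e^{t\mathsf M}f^{\tau+}+e^{-t\mathsf M}f^{\tau-}.$$
Condition on $K,H^\circ,\gamma_{k+1},\dots,\gamma_b$, and choose $\tau$ so that $\max_\pm\|f^{\tau\pm}\|=U_k$. Since $2f^{\tau\pm}=\phi(0)\pm\mathsf M^{-1}\phi'(0)$, Cauchy's estimate gives $\max_{|t|\le1}\|\phi(t)\|\ge MU_k/2$. By the Hahn–Banach theorem, there is a scalar entire function $\psi$ with
$$|\psi(t)|\le\|\phi(t)\|/U_k\le2e^{2|t|},\qquad\max_{|t|\le1}|\psi(t)|\ge M/2 .$$

We apply Cartan's minimum modulus theorem [16, Chapter I, Theorem 11]. For $L\ge1$, it gives $\log|\psi|\ge-CL^2$ on $[-L,L]$ outside a set of length $CLe^{-L}$. As $\gamma_k$ is Gaussian and $U_{k-1}\ge\|f^\tau\|$, the conditional second moment of $\log_+(U_k/U_{k-1})$ is at most $C$. Chebyshev's inequality for the associated martingale now gives
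$$U_b\le e^{Cb}U_0\quad\text{w.h.p.}$$

*Conclusion.* The actual sum with $K$ pinned to $\tau$ is $e^{t\mathsf M}f^\tau$, where $t=\beta'\sum_k\gamma_k\tau_k$. W.h.p. $|t|\le\beta b$ for all $\tau$. Summing over the $2^b$ patterns and using (4) proves the bound at $\zeta$. Moving $\zeta$ by at most $\epsilon$ changes the norm by a factor at most $e^{2\eta b}$, so a finite net and (3) make the bound uniform. ∎

### 3.2 A criterion for zeros

**Proposition 3.** *In the setting of Lemma 2, let $0<\delta\le r/4$ and $a,a'\ge0$. Suppose that w.h.p. some such $\Psi$, which may depend on the disorder, satisfies*
$$G_h(\Psi)\ge e^{-ab},\qquad G_x(\Psi)\le e^{-a'b}\quad\text{for all real }x\text{ with }\delta\le|x-h|\le r .$$
*Then w.h.p.*
$$J(2r)\ge\epsilon\,(a'/2-a-2C_0\delta/r).$$

*Proof.* Consider the subharmonic function
$$v(\zeta)=N^{-1}\log|G_h(\Psi e^{N\zeta(\bar\sigma-M)})|-P(\zeta).$$
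On $|\zeta|=r$, it is at most $C_0\epsilon$. On the two real slits $\delta\le|\zeta|\le r$, it is at most $-a'\epsilon$, because $u\le P$. At the origin, it is at least $-a\epsilon-J(2r)$.

The map $\zeta\mapsto2r\zeta/(r^2+\zeta^2)$ sends the slit disc onto the plane cut along the real rays $|x|\ge t_0$, where $t_0\le2\delta/r$. It sends the circle to $|x|\ge1$. The harmonic measure of the circle from the origin is therefore $(2/\pi)\arcsin t_0\le2\delta/r\le1/2$. The maximum principle gives $v(0)\le-a'\epsilon/2+2C_0\epsilon\delta/r$. ∎

## 4 Lower bounds on the density of zeros

The previous section reduced the lower bounds to a question at real fields. We now construct the functions $\Psi$.

### 4.1 A direction that detects a change of field

Fix $\theta\in(0,1/4)$ and split the sites into $A,B,B'$ with $|B|=|B'|=\theta N$. For $j\in B$, define the independent standard Gaussians
$$y_j=(2\theta N)^{-1/2}\sum_{l\in B'}(g_{jl}+g_{lj}).$$

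**Lemma 4.** *There are constants $c,C>0$, depending also on $\theta$, and a Euclidean unit vector $(a_j)_{j\in B}$, determined by $y$, with the following property. Put $\rho(\sigma)=N^{-1/2}\sum_{j\in B}a_j\sigma_j$. For $0<\delta\le c$, w.h.p.*
$$G_h(|\rho|>\delta)\le e^{-c\delta^2N},\qquad G_{h\pm\delta}\bigl(\pm\rho\notin[c\delta,C\delta]\bigr)\le e^{-c\delta^2N}.$$

*Proof.* We have $H(\sigma)=H_1(\sigma)+\beta\sqrt\theta\,\bar\sigma_{B'}\sum_{j\in B}y_j\sigma_j$. Here $H_1$ is independent of $y$, and its law is invariant under spin flips in $B$.

Restrict $G_x$ to a fixed value $\bar\sigma_{B'}\ge M/2$. The field on $j\in B$ is then a positive multiple of $y_j+p$, where
$$p=\frac{x}{\beta\sqrt\theta\,\bar\sigma_{B'}} .$$
Put $s_j=\operatorname{sgn}(y_j+p)$. By gauge invariance, under the disorder-averaged restricted measure the vector $(s_j\sigma_j)_j$ is independent of $(s_j)_j$, given $(|y_j+p|)_j$.

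Let $\varphi$ be the standard Gaussian density. For smooth, compactly supported $f$, put
$$L(f,p)=\frac1{|B|}\sum_{j\in B}\sigma_j\frac{f(y_j+p)}{\varphi(y_j)} .$$
Given $|y_j+p|$, the variable $s_j/\varphi(y_j)$ has mean zero. For even $f$, therefore, $L(f,p)$ is an average of conditionally independent, bounded, centered variables. Hoeffding's inequality and a sum over the values of $\bar\sigma_{B'}$ give, for $x$ near $h$,
$$\mathbb E\,G_x\bigl(|L(f,p)|>t,\ \bar\sigma_{B'}\ge M/2\bigr)\le2Ne^{-c_ft^2N}.\tag{5}$$

Let $p_0=h/(\beta\sqrt\theta M)$. Choose a smooth even cutoff $0\le\chi\le1$ of compact support with $\int Dy\,(1-\chi(y+p_0))\le M/4$. Write
$$\chi(y)\varphi(y-p_0)=f_1'(y)+f_2(y),$$
where $f_1'$ is the odd part and $f_2$ the even part. Both $f_1$ and $f_2$ can be taken even and compactly supported. Let $a_j$ be the normalization of $-f_1(y_j+p_0)/\varphi(y_j)$. Then $\rho$ equals $-L(f_1,p_0)$ times a factor converging to a positive constant.

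Take $x\in\{h,h\pm\delta\}$ and $t=c_1\delta$, with $c_1$ small. By (1), (2) and (5), w.h.p. the four quantities
$$\bar\sigma_B-M(x),\quad\bar\sigma_{B'}-M(x),\quad L(f_1,p),\quad L(f_2,p)$$
are at most $t$ in modulus, outside a set of $G_x$-mass $e^{-ct^2N}$. Off that set, Taylor's formula gives
$$-L(f_1,p_0)=(p-p_0)L(f_1',p_0)+O(t+\delta^2),$$
$$L(f_1',p_0)=\frac1{|B|}\sum_j\sigma_j\chi(y_j+p_0)-L(f_2,p_0)\in[M/2,2].$$
By Lemma 1(i), $p-p_0=\lambda(x-h)+O(t)$ with $c\le\lambda\le C$. Both claims follow. ∎

For $i\in A$, put $\xi_i=\sum_{j\in B}a_jg_{ji}$, and let $\xi(\sigma)=\sum_{i\in A}\xi_i\sigma_i$. Given $y$, the $\xi_i$ are independent standard Gaussians and
$$H(\sigma)=H_2(\sigma)+\beta'\rho(\sigma)\xi(\sigma),\tag{6}$$
with $H_2$ independent of them. Thus $\xi$ acts as a random field whose strength is negligible at $h$ and of order $\delta$ at $h\pm\delta$.

### 4.2 Exclusion of large overlaps

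We need only a partial form of field chaos, but with a quadratic rate. The use of integration by parts in a coupled system follows Chen and Panchenko [17].

**Lemma 5.** *Let $q_*>\sqrt{q_2}$. There are $\kappa,\delta_0>0$ such that, for $0<\delta=|x-h|\le\delta_0$, w.h.p.*
$$G_h\otimes G_x(|R|\ge q_*)\le e^{-\kappa\delta^2N}.$$

*Proof.* We will choose $\theta$ small and then $\varepsilon$ small. The constants $c,C$ may depend on $\theta$ but not on $\varepsilon$, and $C'$ depends only on $\beta$. Put $e_0=\beta^2(1-q_2)/2$. Call a pair $(\sigma,\tau)$ *typical* if
$$|\rho(\sigma)|\le\varepsilon\delta,\quad|\xi(\sigma)|\le C\varepsilon\delta N,\quad c\delta\le|\rho(\tau)|\le C\delta,\quad H(\sigma),H(\tau)\ge(e_0-\varepsilon)N .$$

*Step 1.* We show that w.h.p. the other pairs have $G_h\otimes G_x$-mass at most $e^{-4\kappa\delta^2N}$, with $\kappa=\kappa(\theta,\varepsilon)>0$.

Lemma 4 handles the conditions on $\rho$. The conditions on $H$ follow from differentiability of $F$ in $\beta$, Chernoff's bound, and $G_x\le e^{2\delta N}G_h$.

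For $\xi$, let $G^-$ be the Gibbs measure of $H_2$ at field $h$, restricted to $|\rho|\le\varepsilon\delta$. By (6),
$$G_h\bigl(e^{\pm\varepsilon\delta\xi}\,\big|\,|\rho|\le\varepsilon\delta\bigr)=\frac{G^-(e^{(\beta'\rho\pm\varepsilon\delta)\xi})}{G^-(e^{\beta'\rho\xi})}.$$
The numerator has expectation at most $e^{C\varepsilon^2\delta^2N}$. By Jensen's inequality, the denominator is at least the exponential of a centered Gaussian of variance at most $CN$. Markov's inequality gives the required bound.

*Step 2.* Cover the typical pairs with $|R|\ge q_*$ by a number of cells that does not depend on $N$:
$$\mathcal S=\{|\rho(\sigma)|\le\varepsilon\delta,\ |\rho(\tau)-s|\le\varepsilon\delta,\ |R-q'|\le\varepsilon\},\qquad|s|\ge c\delta,\quad|q'|\ge q_* .$$
These cells depend only on $y$. Condition on a value of $y$ for which the event of Step 1 and the bound $\|g\|_{\rm op}\le3\sqrt N$ have probability $1-o(1)$. By concentration, it is enough to exclude
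$$\mathbb E\log G_h\otimes G_x(\mathcal S)\ge-2\kappa\delta^2N .$$

Suppose this holds, and let $\nu=G_h\otimes G_x(\cdot\,|\,\mathcal S)$. By concentration again, $\mathbb E\nu$ gives mass $1-o(1)$ to typical pairs. Let $H_A$ be the part of $H$ with both indices in $A$, and let $R'(\sigma,\tau)=N^{-1}\sum_{i\in A}\sigma_i\tau_i$. Then $|R'-R|\le2\theta$ and, w.h.p., $|H-H_A|\le C'\sqrt\theta N$. The maxima of $|\xi|/N$ and $|H_A|/N$ are uniformly integrable, so typicality yields
$$|\mathbb E\nu(\xi(\sigma))|\le C\varepsilon\delta N,\qquad \mathbb E\nu(H_A(\sigma)+H_A(\tau))\ge(2e_0-3\varepsilon-C'\sqrt\theta)N .\tag{7}$$

Let $[\cdot]$ denote the average under $\mathbb E\nu^{\otimes2}$, with second pair $(\sigma',\tau')$. Integration by parts in the $\xi_i$ gives
$$N^{-1}[\xi(\sigma)]=\beta's\,[R'(\sigma,\tau)-R'(\sigma,\tau')]+O(\varepsilon\delta).$$
Since $|s|\ge c\delta$, the first bound in (7) implies
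$$\bigl|[R'(\sigma,\tau')]-q'\bigr|\le2\theta+C\varepsilon.\tag{8}$$

Integration by parts in $H_A$ gives
$$\frac{[H_A(\sigma)+H_A(\tau)]}N=\frac{\beta^2}2\Bigl[2(1-2\theta)^2+2R'(\sigma,\tau)^2-R'(\sigma,\sigma')^2-R'(\tau,\tau')^2-2R'(\sigma,\tau')^2\Bigr].$$
The kernel $R'^2$ is positive semidefinite, so
$$[R'(\sigma,\sigma')^2+R'(\tau,\tau')^2]\ge2[R'(\sigma,\tau')^2].$$
With (8) and Jensen's inequality, the mean energy above is at most $\beta^2(1-q'^2)+C'\theta+C\varepsilon$. Comparison with (7) gives $q'^2\le q_2+C'\sqrt\theta+C\varepsilon$. This contradicts $|q'|\ge q_*$ for our choice of $\theta$ and $\varepsilon$. ∎

### 4.3 The spin-glass phase: proof of (a)

Choose $q_*$ and $t>0$ with $\sqrt{q_2}<q_*<q_*+2t<q_{\max}$. Put $\epsilon=\delta^2$ and $K=\{1,\dots,b\}$ with $b=\epsilon N$.

By Lemma 5 and (2), there is $a'>0$, independent of $r$ and $\delta$, such that for $\delta\le|x-h|\le r\le\delta_0$, w.h.p.
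$$G_h\otimes G_x(|R_K|\ge q_*+t)\le e^{-3a'b}.$$
Decreasing $a'$ if necessary, Lemma 1(ii) and (2) give, w.h.p.,
$$G_h^{\otimes2}(|R_K|\ge q_*+t)\ge2e^{-a'b/8}.$$

Let $x$ run over a finite grid of mesh $a'\epsilon/2$ in the two slits. Averaging over $\sigma^*$ drawn from $G_h$, we find a configuration $\sigma^*$ for which $\Psi=\mathbf 1\{|R_K(\cdot,\sigma^*)|\ge q_*+t\}$ satisfies
$$G_h(\Psi)-e^{2a'b}\sum_xG_x(\Psi)\ge e^{-a'b/8}.$$
Since $\log G_x(\Psi)$ is $2N$-Lipschitz in $x$, Proposition 3 applies with $a=a'/8$. The choice $\delta/r=\min(1/4,\,a'/(16C_0))$ gives
$$J(2r)\ge a'\delta^2/4=cr^2 .\qquad∎$$

### 4.4 Zeros at every temperature: proof of (c)

Here we use rare sites, as in a Griffiths singularity. Take $\theta=1/8$, $\delta=r/4$, $T=L/r$ and $\epsilon=e^{-T^2}$, where the constant $L\geq1$ is chosen below. The constants $c,C$ do not depend on $L$.

For small $r$, w.h.p. at least $b=\epsilon N$ sites of $A$ have $\xi_i\in[T,T+1]$. We take $b$ even and let $K$ consist of the first $b$ of them. This set is admissible.

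Let $\widetilde G_x$ be the Gibbs measure obtained by removing from the exponent the term
$$V(\sigma)=\sum_{i\in K}(\beta'\rho(\sigma)\xi_i+x)\sigma_i=\beta'T\rho(\sigma)\sum_{i\in K}\sigma_i+O(b).$$
Condition on $\xi$ and on the couplings that do not involve $K$. By gauge invariance, the logarithms of the $2^b$ pinned partition functions for $\widetilde G_x$ have equal means. Each is $\beta\sqrt b$-Lipschitz in the remaining Gaussians. A union bound shows that w.h.p. every pattern on $K$ has $\widetilde G_x$-mass at least $e^{-Cb}$.

Let $\Psi=\mathbf 1\{\sum_{i\in K}\sigma_i=0\}$. Then
$$G_x(\Psi)=e^{O(b)}/\widetilde G_x(e^V).$$
At $x=h$, Lemma 4 gives $G_h(|\rho|\le1/T)\ge1/2$. Hence $1/\widetilde G_h(e^V)=G_h(e^{-V})\ge e^{-Cb}$, and $G_h(\Psi)\ge e^{-Cb}$.

For $\delta\le|x-h|\le r$, the set where $\rho\operatorname{sgn}(x-h)<c\delta$ has $\widetilde G_x$-mass at most $e^{CTb-c\delta^2N}$. For small $r$, this is much less than $e^{-Cb}$. Keeping only the constant pattern $\operatorname{sgn}(x-h)$ on $K$, we obtain
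$$\widetilde G_x(e^V)\ge e^{(cL-C)b},\qquad G_x(\Psi)\le e^{(C-cL)b}.$$
A finite grid of mesh $\epsilon$ makes this uniform in $x$. For $L$ large enough, Proposition 3 gives $J(2r)\ge e^{-L^2/r^2}$. ∎

## 5 Zeros in the replica symmetric phase

We now assume $\alpha<1$. Our aim is to bound $u$ on the circle $|\zeta|=r$ by a harmonic function, up to an error $o(r^2)$. The conditioning on the Thouless–Anderson–Palmer iteration is due to Bolthausen [18].

### 5.1 Known results

Write $(v,w)=N^{-1}\sum_iv_iw_i$, with norm $\|\cdot\|$. Products and functions of vectors are taken coordinatewise. Put $W=(g+g^{\mathsf T})/\sqrt{2N}$ and define
$$m^0=0,\quad m^1=\sqrt q\,\mathbf 1,\quad x^{a+1}=Wm^a-\beta(1-q)m^{a-1},\quad m^{a+1}=\tanh(h+\beta x^{a+1}).$$
Let $V$ be the span of $m^1,\dots,m^k$, let $\Pi$ be the orthogonal projection on $V$, and let $\mathcal F$ be generated by $Wm^1,\dots,Wm^k$. We use three results.

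1. **Replica symmetry** [19, Theorem 1.1 and (1.17)]. We have
$$F(h)=\int Dy\log2\cosh(h+\beta\sqrt q\,y)+\beta^2(1-q)^2/4 .$$
For every $t>0$, $\mathbb EG_h^{\otimes2}(|R-q|\ge t)\le C_te^{-c_tN}$, locally uniformly in $\beta$.

2. **State evolution** [18, 20]. The empirical law of $(x_i^2,\dots,x_i^{k+1})$ converges in probability, with its moments, to a centered Gaussian law. Both $(m^a,m^b)$ and $(x^{a+1},x^{b+1})$ tend to $q$ if $a=b$, and to $q-\epsilon_{\min(a,b)}$ otherwise. Here $q>\epsilon_1>\epsilon_2>\dots>0$ and $\epsilon_{a+1}/\epsilon_a\to\alpha$. Given $\mathcal F$, the block $\Pi^\perp W\Pi^\perp$ is distributed as the same block of an independent copy of $W$.

3. **Convergence to the magnetization** [21, Theorem 3]. Under the concentration in item 1,
$$\lim_k\lim_N\mathbb E\|G_h(\sigma)-m^k\|^2=0 .$$
The conventions of [21] for the diagonal and the Onsager coefficient change each fixed iterate by $o(1)$.

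In this section, $o(1)$ and "w.h.p." refer to $N\to\infty$ followed by $k\to\infty$, at fixed $r$. Constants do not depend on $k$. As $J(r)$ does not involve $k$, this suffices for (b).

### 5.2 A complex Laplace estimate

The dot below is the bilinear product on $\mathbb C^d$. The lemma is proved in appendix B.

**Lemma 6.** *For $L\ge2$, there are $\eta,c>0$ such that the following holds for $\varepsilon>0$, $r\le r_0(L,\varepsilon)$ and $N\ge N_0(L,\varepsilon,r,d)$.*

*Let $\Sigma\succeq0$ and $\mathsf A$ be real symmetric $d\times d$ matrices of norm at most $L$, with $\Sigma^{1/2}\mathsf A\Sigma^{1/2}\preceq1-1/L$. Let $T$ be a bounded random vector in $\mathbb R^d$ and $\Theta$ a real polynomial. Assume that, for $\lambda,t\in\mathbb C^d$ with $|t|\le1$,*
$$|\mathbb Ee^{N\lambda\cdot T}|\le e^{N(\operatorname{Re}\lambda\cdot\Sigma\lambda/2+L|\lambda|^3)},\qquad|\Theta(t)-t\cdot\mathsf At/2|\le L(|t|^3+r^3).\tag{9}$$
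*Put $r_1=r^{3/4}$ and $\Gamma=\Sigma^{1/2}(1-\Sigma^{1/2}\mathsf A\Sigma^{1/2})^{-1}\Sigma^{1/2}$. Then, for $\ell\in\mathbb C^d$ with $|\ell|\le Lr$,*
$$\mathbb E\bigl[e^{N(\Theta(T)+Lr|T|)};\,r_1<|T|\le\eta\bigr]\le e^{-cr_1^2N},\tag{10}$$
$$\bigl|\mathbb E\bigl[e^{N(\Theta(T)+\ell\cdot T)};\,|T|\le r_1\bigr]\bigr|\le e^{N(\operatorname{Re}\ell\cdot\Gamma\ell/2+\varepsilon r^2)}.\tag{11}$$

### 5.3 The conditional second moment

Define maps on $V$ by $\mathcal Gm^a=x^{a+1}$ and $\mathcal Om^a=\beta(1-q)m^{a-1}$, so that $W=\mathcal G+\mathcal O$ on $V$. By state evolution and Gaussian integration by parts, $\mathcal G$ is an isometry up to $o(1)$, and $\mathcal G^*=\mathcal O+o(1)$ on $V$. Hence, given $\mathcal F$,
$$H(\sigma)=N\beta(\sigma,\mathcal G\Pi\sigma)+N(\Pi\sigma,\mathsf E\Pi\sigma)+\widetilde H(\Pi^\perp\sigma).$$
Here $\mathsf E$ is $\mathcal F$-measurable with norm $o(1)$, and $\widetilde H$ is an independent copy of the quadratic form $H$.

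Write $m=m^k$, $D=1-m^2$, $F=F(h)$ and $w_\sigma=e^{H(\sigma)+Nh\bar\sigma}$. Let $\pi$ be the product measure on spins with mean $m$. For a pair $(\sigma,\sigma')=(m+v,m+v')$, put
$$T=\bigl(\Pi v,\ \mathcal G^*v,\ \Pi v',\ \mathcal G^*v',\ (v,v')\bigr)\in V^4\times\mathbb R .$$
Averaging over $\widetilde H$ gives
$$\mathbb E[w_\sigma w_{\sigma'}\mid\mathcal F]=e^{2NF}\pi(\sigma)\pi(\sigma')e^{N\Theta(T)},\tag{12}$$
where
$$\Theta=\vartheta(\sigma)+\vartheta(\sigma')-2F+\frac{\beta^2}2\bigl((v,v')-(\Pi v,\Pi v')\bigr)^2,$$
$$\vartheta(\sigma)=(\mathbf 1,\log2\cosh(h+\beta x^k))-\beta(x^k,\sigma)+\beta(\sigma,\mathcal G\Pi\sigma)+(\Pi\sigma,\mathsf E\Pi\sigma)+\frac{\beta^2}4(1-\|\Pi\sigma\|^2)^2 .$$

We check that w.h.p. Lemma 6 applies to $T$ under $\pi^{\otimes2}$, with $L$ independent of $k$.

*The polynomial.* $\Theta$ is a quartic in $T$, whose coefficients are multilinear forms of bounded norm. Since $\|m^k-m^{k-1}\|=o(1)$, we have $\vartheta(m)=F+o(1)$. Up to coefficients $o(1)$, the linear part of $\vartheta$ is
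$$\beta(m^k-m^{k-1},\mathcal G^*v)-\beta^2(1-q)(m^k-m^{k-1},\Pi v),$$
whose coefficients are also $o(1)$. The second bound in (9) therefore holds with $\mathsf A=\operatorname{diag}(\mathsf A_1,\mathsf A_1,\beta^2)$, where $\mathsf A_1$ is the quadratic form
$$\mathsf A_1(v)=2\beta(v,\mathcal G\Pi v)+2\beta^2(m,v)^2-\beta^2(1-q)\|\Pi v\|^2 .$$

*The generating function.* The covariance of $\sqrt N\,T$ is block diagonal, $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_1,\|D\|^2)$. A centered complex variable with $|X|\le s$ satisfies $|\mathbb Ee^X|\le\exp(\operatorname{Re}\mathbb EX^2/2+Cs^3)$. Applied site by site, this gives the first bound in (9), because w.h.p.
$$N^{-1}\sum_i|e_i|^3\le C\|e\|^3\qquad(e\in V\cup\mathcal GV).\tag{13}$$
Inequality (13) is proved in appendix B.

*Stability.* For the last block, $\beta^2\|D\|^2=\alpha+o(1)<1$. For the other two blocks, it suffices to show that
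$$\mathcal Q(v):=(v,v/D)-\mathsf A_1(v)\ge c\|v\|^2\qquad(v\in\mathbb R^N).\tag{14}$$
Indeed, $|\mathsf A_1(v)|\le C\|v\|^2$, so (14) implies $\mathsf A_1(v)\le(1-c')(v,v/D)$.

Put $\omega=(m,v)$ and $e=\mathcal G\Pi v$, and write $v=\beta De+Df$. Let $d_2=\int Dy\,(\operatorname{sech}^2)''(h+\beta\sqrt q\,y)$, and put
$$\lambda_0=1+\beta^2d_2/2=1-\alpha+2\beta^2(m^2,D)+o(1).$$
Gaussian integration by parts in the state evolution limit gives
$$(D,e^2)=(1-q)\|\Pi v\|^2+\beta^2d_2\omega^2+o(1)\|v\|^2,$$
$$(mD,e)=-\beta d_2\omega/2+o(1)\|v\| .$$
The second identity gives $\lambda_0\omega=(mD,f)+o(1)\|v\|$. The first, followed by the Cauchy–Schwarz inequality, gives
$$\mathcal Q(v)=(D,f^2)-2\beta^2\lambda_0\omega^2+o(1)\|v\|^2\ge\frac{1-\alpha-o(1)}{\lambda_0}(D,f^2)-o(1)\|v\|^2 .$$
The same integration by parts yields $\beta^2\|De\|^2\le(\alpha+o(1))\|v\|^2+C\omega^2$. Since $\|v\|\le\beta\|De\|+\|Df\|$ and $\alpha<1$, we get $\|v\|^2\le C(D,f^2)$. This proves (14).

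### 5.4 Removal of the distant pairs

With $\eta$ from Lemma 6, put
$$\Lambda=\frac1N\log\sum_{|T|>\eta}w_\sigma w_{\sigma'},\qquad S=\sum_{|T|\le r_1}w_\sigma w_{\sigma'} .$$
We first show that w.h.p.
$$\Lambda\le2F-2c_1,\tag{15}$$
where $c_1>0$ is independent of $r$ and $k$.

Fix a small $t>0$. By item 1, w.h.p. $G_h^{\otimes2}(|R-q|\ge t)\le e^{-3c'N}$ for some $c'=c'(t)>0$. Let $m'$ be the conditional mean of $\sigma$ on any set of $G_h$-mass at least $e^{-c'N}$. The three inner products among $m'$ and $G_h(\sigma)$ are within $2t$ of $q$. With item 3, this gives $\|m'-m\|\le3\sqrt t$.

Consequently $G_h((e,\sigma-m)>3\sqrt t)\le e^{-c'N}$ for every unit vector $e$. Finite nets in $V$ and $\mathcal GV$, together with $(v,v')=R-\|m\|^2-(m,v+v')$, show that $|T|\le C\sqrt t$ outside a set of mass $e^{-c'N/2}$. Choosing $C\sqrt t<\eta$ proves (15).

From now on we condition on a typical realization of $\mathcal F$. Let $\mathcal E=\{\Lambda\le2F-c_1\}$. We claim that, for small $r$,
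$$\mathbb E[S;\mathcal E^c]\le e^{N(2F-c_2)},\tag{16}$$
with $c_2>0$ independent of $r$ and $k$. The argument is a comparison with a planted model, in the manner of [22].

Let $\mathbb Q$ be the law under which $(\sigma,\sigma')$ is drawn from $\pi^{\otimes2}$ and $\widetilde H(\Pi^\perp\tau)$ is then shifted by
$$\tfrac12\beta^2N\bigl((\Pi^\perp\tau,\sigma)^2+(\Pi^\perp\tau,\sigma')^2\bigr).$$
By (12), every event $E$ of the disorder satisfies
$$\mathbb E[S;E]=e^{N(2F+O(r_1^2))}\,\mathbb Q(E,\ |T|\le r_1).\tag{17}$$

Under $\mathbb Q$, the variable $\Lambda$ is a convex function of the planted pair. It is $C/\sqrt N$-Lipschitz, for the Euclidean norm, in that pair and in the unshifted Gaussians. Gaussian concentration and Talagrand's convex concentration inequality [23] give a number $\Lambda_0$ with
$$\mathbb Q(|\Lambda-\Lambda_0|>t)\le Ce^{-ct^2N}.$$

By (10), (15) and $N^{-1}\log Z(h)\to F$, with probability at least $1/2$ we have both (15) and $S\ge e^{N(2F-r^2)}$. Then (17) gives $\mathbb Q(\Lambda\le2F-2c_1)\ge e^{-Cr_1^2N}$, so $\Lambda_0\le2F-2c_1+Cr_1$. Thus $\mathbb Q(\mathcal E^c)\le e^{-cN}$, and (17) proves (16).

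### 5.5 Proof of (b)

For $|\zeta|=r$, take $\ell=(\zeta\mathbf 1,0,\bar\zeta\mathbf 1,0,0)$. Then $|\ell\cdot T|\le4r$ and
$$|Z(h+\zeta)|^2e^{-2N(\mathbf 1,m)\operatorname{Re}\zeta}=\sum_{\sigma,\sigma'}w_\sigma w_{\sigma'}e^{N\ell\cdot T}.$$
Because $\Gamma$ is block diagonal, $\ell\cdot\Gamma\ell=\chi(\zeta^2+\bar\zeta^2)$ for a bounded real $\chi$ determined by $\mathcal F$. In particular, there is no term in $|\zeta|^2$.

Multiply the sum by $\mathbf 1_{\mathcal E}$ and take the expectation. The pairs with $|T|>\eta$ contribute at most $e^{N(2F-c_1+4r)}$, and those with $r_1<|T|\le\eta$ are controlled by (10). For the remaining pairs, we remove $\mathbf 1_{\mathcal E}$ by (16) and apply (11). For small $r$, the result is
$$\mathbb E\bigl[|Z(h+\zeta)|^2;\mathcal E\bigr]\le\exp N\bigl(2F+2(\mathbf 1,m)\operatorname{Re}\zeta+\chi\operatorname{Re}\zeta^2+2\varepsilon r^2\bigr).$$

The two terms depending on $\zeta$ have mean zero on the circle. Divide by their exponential, average over the circle, and apply the inequalities of Markov and Jensen. Since $\mathcal E$ holds w.h.p. and $N^{-1}\log Z(h)\to F$, we obtain $J(r)\le2\varepsilon r^2$ w.h.p. As $\varepsilon$ is arbitrary, (b) follows. ∎

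## 6 Conclusion

We have obtained the following description of the field zeros of the Gaussian SK model near a real field $h\ne0$.

1. Strictly below the AT line, the number of zeros per spin and per unit area stays bounded away from zero and infinity as the disc shrinks.
2. Strictly above the AT line, this ratio tends to zero.
3. At every temperature, each fixed neighborhood of $h$ contains a number of zeros proportional to $N$.

Several questions remain open here. We have not classified the points on the AT line or at $h=0$, nor shown that the ratio in item 1 converges. We expect the bound $e^{-C/r^2}$ to give the correct order in the replica symmetric phase, but our upper bound there is only $o(r^2)$. The Bethe lattice and the complex temperature plane, both studied numerically in [2], are also left for future work.

## Appendix A. Calculations for section 2

*Proof of Lemma 1(i).* The Parisi formula is
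$$F(x)=\min_\mu\Bigl\{\Phi_\mu(0,x)-\frac{\beta^2}2\int_0^1t\,\mu[0,t]\,dt\Bigr\},$$
$$\partial_t\Phi+\frac{\beta^2}2\bigl(\Phi''+\mu[0,t]\Phi'^2\bigr)=0,\qquad\Phi(1,y)=\log2\cosh y .$$
The solution is even and smooth in $y$, with bounded derivatives of positive order, $|\Phi'|\le1$ and $0<\Phi''\le1$ [14].

Let $\Phi$ correspond to the minimizer at $x$. Up to a constant, $\Phi(0,\cdot)$ touches the convex function $F$ from above at $x$. Therefore $M(x)=\Phi'(0,x)$, which is positive for $x>0$, and $M$ is $1$-Lipschitz. Also $0\le M'(x)\le\Phi''(0,x)$ wherever the derivative exists.

The function $\psi=-\Phi'''$ solves
$$\partial_t\psi+\frac{\beta^2}2\psi''+\beta^2\mu[0,t]\,(\Phi'\psi'+3\Phi''\psi)=0 .$$
It vanishes at $y=0$ and is positive for $t=1$, $y>0$. The drift is bounded by $\beta^2$ and the potential is nonnegative. The Feynman–Kac formula with killing at $0$ thus shows that $\psi(0,y)$ is bounded below by a positive constant on compact subsets of $(0,\infty)$, uniformly in $\mu$. Hence, for $x$ near $h$,
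$$M(x)-xM'(x)\ge\Phi'(0,x)-x\Phi''(0,x)=\int_0^xy\,\psi(0,y)\,dy\ge c .$$
This gives the lower bound on $(x/M)'$. The upper bound is immediate. ∎

*Proof of Lemma 1(ii).* Add independent $p$-spin terms for all even $p\ge4$, with nonzero, rapidly decreasing coefficients and total variance $\iota'N$. By Jensen's inequality, this changes $\mathbb E\log G_h^{\otimes2}(|R|\ge q')$ by $O(\iota'N)$.

In the perturbed model, the law of $|R|$ converges to the Parisi measure [15]. By uniqueness of the minimizer, that measure tends to $\mu_h$ as $\iota'\to0$, so it charges $(q',1]$ for small $\iota'$. Concentration then shows that the perturbed expected logarithm is $o(N)$. Letting $\iota'\to0$ and using concentration once more proves the claim. ∎

## Appendix B. Calculations for section 5

### B.1 Proof of (13)

For fixed $k$ the spaces are finite-dimensional, so it suffices to work in the Gaussian limit. There the elements of $\mathcal GV$ are Gaussian, and (13) is clear for them.

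Let $e=\sum_ac_am^a$ have $L^2$ norm one. The Gram matrix of the $m^a$ is $(q-\epsilon_{\min(a,b)})+\epsilon_a\delta_{ab}$. Since $\epsilon_a$ decreases,
$$(q-\epsilon_1)\Bigl(\sum_ac_a\Bigr)^2+\sum_a\epsilon_ac_a^2\le1 .$$
The variables $x^a$ converge in $L^2$ to a Gaussian $x^\infty$, with $\mathbb E(x^a-x^\infty)^2=2\epsilon_{a-1}$. Expanding $m^a$ around $x^\infty$ for $a\ge2$ gives
$$e=\operatorname{sech}^2(h+\beta x^\infty)\,X+e',\qquad\|e'\|_{L^3}\le C+C\sum_{a\ge2}\epsilon_a^{-1/2}\epsilon_{a-1}\le C .$$
Here $X$ is centered and jointly Gaussian with $x^\infty$. Since $\mathbb E[X^2;|x^\infty|\le1]\ge c\,\mathbb EX^2$, the $L^2$ norm of $X$ is bounded. So is its $L^3$ norm, which proves (13). ∎

### B.2 Proof of Lemma 6

Constants here depend only on $L$, and also on $s$ when so indicated. Factors polynomial in $N$ are absorbed by taking $N$ large.

*Tails.* Let $Y,Y'$ be independent Gaussian vectors with covariance $sI/N$, where $0\le s\le s_0$. Put $U=(T,Y,Y')$ and $\Sigma_*=\operatorname{diag}(\Sigma,0,0)+s_0I$. Let $\mathsf A_*$ be the matrix of the real form
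$$\operatorname{Re}\,(t+y+iy')\cdot\mathsf A(t+y+iy').$$
For $s_0$ small, $\Sigma_*^{-1}-\mathsf A_*\succeq c$.

Chernoff's bound with $\lambda=\Sigma_*^{-1}u$ shows that $U$ lies within $\iota$ of a point $u$, $|u|\le1$, with probability at most
$$\exp N\bigl(-u\cdot\Sigma_*^{-1}u/2+C|u|^3+C\iota\bigr).$$
Take $\eta$ small and cover by finitely many small balls. Since $r\ll r_1$, we obtain
$$\mathbb E\bigl[e^{N(\operatorname{Re}\Theta(T+Y+iY')+2Lr|U|)};\ r_1/2<|U|\le\eta\bigr]\le e^{-cr_1^2N}.\tag{18}$$
Chernoff's bound over a finite net of directions also gives $\mathbb P(|U|>\eta)\le e^{-cN}$. The case $s=0$ of (18) proves (10).

*Smoothing.* Now fix $s>0$ and put $f(t)=e^{N(\Theta(t)+\ell\cdot t)}$. By these two tail bounds, $\mathbb E[f(T+Y+iY');E]$ takes the same value, up to $O(e^{-cr_1^2N})$, for all events satisfying
$$\{|U|\le r_1/2\}\subset E\subset\{|T+Y+iY'|\le2r_1\}.$$
For $E=\{|T|\le r_1,\ |Y+iY'|\le r_1\}$, the mean value property shows that this is $1-o(1)$ times the expectation in (11). It therefore suffices to bound the value for $E=\{|T+Y|\le r_1,\ |Y'|\le r_1\}$, namely
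$$\mathbb E\Bigl[\mathbf 1_{|Y'|\le r_1}\int_{|t|\le r_1}f(t+iY')\,p(t)\,dt\Bigr],\tag{19}$$
where $p$ is the density of $T+Y$.

*The density.* The function $p$ is entire. With $\Sigma_s=\Sigma+sI$ and $\lambda=\Sigma_s^{-1}t+i\xi$, Fourier inversion and a shift of contour give
$$p(t)=\Bigl(\frac N{2\pi}\Bigr)^d\int_{\mathbb R^d}e^{-N\lambda\cdot t+Ns\lambda\cdot\lambda/2}\;\mathbb Ee^{N\lambda\cdot T}\,d\xi .$$
Let $t$ be complex with $|t|\le2r_1$. For $|\xi|\le C_sr_1$, use (9) and the identity
$$\lambda\cdot\Sigma_s\lambda/2-\lambda\cdot t=-t\cdot\Sigma_s^{-1}t/2-\xi\cdot\Sigma_s\xi/2 .$$
For larger $|\xi|$, use $|\mathbb Ee^{N\lambda\cdot T}|\le\mathbb Ee^{N\operatorname{Re}\lambda\cdot T}$ together with the damping $e^{-Ns|\xi|^2/2}$; this region is negligible if $C_s$ is large. We obtain
$$|p(t)|\le\exp N\bigl(-\operatorname{Re}\,t\cdot\Sigma_s^{-1}t/2+C_s'r_1^3\bigr).$$

*The saddle point.* Put $\Gamma_s=(\Sigma_s^{-1}-\mathsf A)^{-1}$ and $t^*=\Gamma_s\ell$. Then $\|\Gamma_s\|\le C$ and $\|\Gamma_s-\Gamma\|\le C\sqrt s$. For $|\operatorname{Re}t|\le r_1$ and $|\operatorname{Im}t|\le Cr$,
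$$\frac1N\log|f(t+iY')p(t)|\le\frac12\operatorname{Re}\ell\cdot\Gamma_s\ell-\frac12\operatorname{Re}\,(t-t^*)\cdot\Gamma_s^{-1}(t-t^*)+C|Y'|^2+Cr|Y'|+C_s''r_1^3 .$$

Shift the ball of integration in (19) by $i\operatorname{Im}t^*$, applying Cauchy's theorem on each chord parallel to $\operatorname{Im}t^*$. On the shifted ball, the second term on the right is nonpositive. On the connecting boundary, it is at most $-cr_1^2+Cr^2\le0$. For small $s$, the average over $Y'$ costs a factor $e^{Csr^2N+O(d)}$. Hence (19) is bounded in modulus by
$$\exp N\bigl(\operatorname{Re}\ell\cdot\Gamma\ell/2+C\sqrt s\,r^2+C_s'''r^{9/4}\bigr).$$
Choosing first $s$ and then $r$ small proves (11). ∎
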